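# A Short Proof of the Convergence of Newton's Method for Systems with Constant Rank Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Li proved that Newton's method, formed with the Moore-Penrose inverse, converges locally to a least squares solution of a system between Euclidean spaces. Their theorem assumes that the derivative has constant rank and satisfies a radius Lipschitz condition with $L$ average, together with regularity conditions and an explicit smallness condition. We give a short proof of it, with the same constants and the same starting ball, using only the inverse function theorem and inner product estimates. The key fact is that the error measured from a nearest least squares solution is orthogonal to the kernel of the derivative at that solution. The proof gives a smaller error bound, and needs neither a second derivative nor the assumption that the solutions form a submanifold.

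*Mathematics subject classification:* 49M15, 65F20, 65H10.
*Key words:* Newton's method, Constant rank, Least squares solution, Moore-Penrose inverse, Lipschitz condition with $L$ average.

## 1. Introduction

Let $f$ be a continuously differentiable map from an open subset $U$ of a Euclidean space $\mathbb X$ to a Euclidean space $\mathbb Y$. When $f'$ is not invertible, the system $f(x)=0$ can be treated by the iteration

$$x_{n+1}=x_n-f'(x_n)^\dagger f(x_n),\qquad n=0,1,\dots, \tag{1.1}$$

where $\dagger$ denotes the Moore-Penrose inverse; see Ben-Israel [1]. The fixed points of (1.1) form the set $Z$ of least squares solutions. These need not be zeros of $f$, and they need not be isolated.

Dedieu and Kim [3] established the local convergence of (1.1) for analytic systems whose derivatives have constant rank. Xu and Li [9, Theorem 3.1] replaced analyticity by Wang's Lipschitz conditions with $L$ average [7], and so covered the Kantorovich and Smale settings at once. Later work includes the semilocal analysis of Gonçalves and Oliveira [5] and Zeng's rank-$r$ iteration for nonisolated zeros [10]. These have different hypotheses and conclusions, and we know of no proof of the theorem of Xu and Li other than the original one.

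That proof compares an iterate $x$ with a nearest point $\xi\in Z$. Its main difficulty is the component of $x-\xi$ in $\ker f'(\xi)$. To bound this component, it differentiates $f'^\dagger f$ by a formula from [3], identifies the kernel of the derivative with the tangent space of $Z$, and compares that kernel with $\ker f'(\xi)$. Perturbation bounds for the Moore-Penrose inverse are quoted for this comparison and for the estimate of the Newton step.

In this paper we observe that the component in question is zero. Under constant rank, both $f$ and the image of $f'$ are locally constant along a level set of $f$. Hence $Z$ contains the level set through $\xi$ locally, and its tangent space is $\ker f'(\xi)$. The differentiation of $f'^\dagger f$ and the comparison of kernels therefore disappear. What remains is a linear estimate, which we prove directly without bounding a difference of Moore-Penrose inverses, and an argument with nested balls.

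Several ingredients have earlier sources. The plan of following nearest points of $Z$, and the splitting of the error, come from [3, 9]. Lemma 2.1 consists of estimates of the kind found in Wedin's perturbation theory [8]. The change of variables in Lemma 3.1 is the one in the usual proof of the rank theorem [6, Theorem 9.32], a theorem that has been applied to Gauss-Newton methods before [2, 4]. For zeros of $f$, the orthogonality of the error to the solution manifold is also used in [10, Lemma 3.4]. Our contribution is to use orthogonality to $\ker f'(\xi)$ at least squares solutions with nonzero residual, and to obtain from it a short proof of the full theorem of [9].

Section 2 contains the notation and the linear estimate. In Section 3 we prove a convergence theorem and deduce the theorem of Xu and Li, restated as Theorem 3.2. Section 4, which is not needed for that proof, treats two particular choices of $L$.

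## 2. Notions and Preliminary Results

Throughout, $\mathbb X$ and $\mathbb Y$ are real Euclidean spaces of arbitrary finite dimensions, and $f:U\to\mathbb Y$ is of class $C^1$. We write $\mathbf B(\xi,R)$ for an open ball and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The Moore-Penrose inverse of a linear map $A:\mathbb X\to\mathbb Y$ satisfies

$$A^\dagger A=\mathrm I-\Pi_{\ker A},\qquad AA^\dagger=\Pi_{\operatorname{im}A},\qquad A^\dagger AA^\dagger=A^\dagger,\qquad \ker A^\dagger=(\operatorname{im}A)^\perp. \tag{2.1}$$

Fix a positive nondecreasing function $L$ on $[0,\infty)$. On a ball of radius $R$, only its values on $[0,2R)$ will matter.

**Definition 2.1** (see [7, 9]). *Let $D\subseteq U$ be a ball and $\xi\in D$. The radius Lipschitz condition with $L$ average holds for $f'$ at $\xi$ on $D$ if*

$$\|f'(x)-f'(\xi+\tau(x-\xi))\|\le\int_{\tau\|x-\xi\|}^{\|x-\xi\|}L(\mu)\,d\mu,\qquad x\in D,\quad 0\le\tau\le1. \tag{2.2}$$

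Put

$$\theta(\xi,x)=\|f'(\xi)^\dagger\|\int_0^{\|x-\xi\|}L(\mu)\,d\mu. \tag{2.3}$$

The case $\tau=0$ of (2.2) gives $\|f'(\xi)^\dagger\|\,\|f'(x)-f'(\xi)\|\le\theta(\xi,x)$. This is how the hypothesis of the next lemma will be met.

**Lemma 2.1.** *Let $A,B:\mathbb X\to\mathbb Y$ be linear, with $\operatorname{rank}B\le\operatorname{rank}A$ and $\|A^\dagger\|\|B-A\|\le\theta<1$. Then $\operatorname{rank}B=\operatorname{rank}A$. Moreover, if $h\perp\ker A$, $y\perp\operatorname{im}A$ and $w\in\mathbb Y$, then*

$$\|\Pi_{\ker B}h\|\le\theta\|h\|,\qquad \|B^\dagger(w-y)\|\le\|A^\dagger\|\,\frac{\|w\|+\theta\|y\|}{1-\theta}. \tag{2.4}$$

*Proof.* Let $k=\Pi_{\ker B}h$. Since $h=A^\dagger Ah$ and $Bk=0$, the first inequality follows from

$$\|k\|^2=\langle k,A^\dagger Ah\rangle=\langle A^\dagger(A-B)k,h\rangle\le\theta\|k\|\|h\|.$$

Next, for $v\in\operatorname{im}A$ we have $v=AA^\dagger v$, so

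$$\|BA^\dagger v-v\|\le\theta\|v\|. \tag{2.5}$$

Thus $BA^\dagger:\operatorname{im}A\to\operatorname{im}B$ is injective. By the rank hypothesis it is bijective, and the ranks are equal.

Write $\Pi=\Pi_{\operatorname{im}B}$ and choose $v\in\operatorname{im}A$ with $BA^\dagger v=\Pi(w-y)$. Then $\langle y,v\rangle=0$. Also $\|v-\Pi v\|\le\theta\|v\|$ by (2.5), since $\Pi v$ is the point of $\operatorname{im}B$ nearest to $v$. Using (2.5) once more,

$$(1-\theta)\|v\|^2\le\langle BA^\dagger v,v\rangle=\langle w,\Pi v\rangle+\langle y,v-\Pi v\rangle\le(\|w\|+\theta\|y\|)\|v\|.$$

Finally, $B^\dagger(w-y)=B^\dagger BA^\dagger v$ has norm at most $\|A^\dagger\|\|v\|$, because $B^\dagger B$ is an orthogonal projection. This gives the second inequality. □

## 3. Convergence Theorem

Write (1.1) as $x_{n+1}=N_f(x_n)$, where $N_f(x)=x-f'(x)^\dagger f(x)$. By (2.1), the set of least squares solutions is

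$$Z=\{\xi\in U: f'(\xi)^\dagger f(\xi)=0\}=\{\xi\in U: f(\xi)\perp\operatorname{im}f'(\xi)\}. \tag{3.1}$$

It is closed in $U$, being the zero set of the continuous map $f'^*f$. A *projection* of $x$ onto $Z$ is any $\xi\in Z$ with $\|x-\xi\|=d(x,Z)$. We begin with the key observation.

**Lemma 3.1.** *Let $\xi$ be a projection of $x$ onto $Z$, and suppose that $f'$ has constant rank near $\xi$. Then $x-\xi\perp\ker f'(\xi)$.*

*Proof.* Let $A=f'(\xi)$ and

$$\varphi(z)=\Pi_{\ker A}(z-\xi)+A^\dagger\big(f(z)-f(\xi)\big).$$

Then $\varphi(\xi)=0$ and $\varphi'(\xi)=\mathrm I$. By the inverse function theorem, $\varphi$ has a $C^1$ local inverse $\psi$ on a small open ball $W$ centered at $0$, with $\psi(0)=\xi$ and $\psi'(0)=\mathrm I$. We take $W$ so small that $f'$ has constant rank on $\psi(W)$.

Let $g=f\circ\psi$. Applying $A^\dagger A$ to $\varphi(\psi(u))=u$ and differentiating gives $A^\dagger g'(u)=A^\dagger A$. Hence $\ker g'(u)\subseteq\ker A$, and equality holds because the ranks agree. Therefore $g(u+k)=g(u)$ whenever $k\in\ker A$ and $u,u+k\in W$.

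For $k\in W\cap\ker A$, this identity and its derivative at $u=0$ give $g(k)=f(\xi)$ and $g'(k)=A$. As $\psi'(k)$ is invertible, the point $z=\psi(k)$ satisfies

$$f(z)=f(\xi),\qquad \operatorname{im}f'(z)=\operatorname{im}A.$$

So $z\in Z$ by (3.1). Consequently, for every $k\in\ker A$, the function $s\mapsto\|x-\psi(sk)\|^2$ has a local minimum at $s=0$. Its derivative there is $-2\langle x-\xi,k\rangle$, which must vanish. □

When $\theta=\theta(\xi,x)<1$, we set

$$E(\xi,x)=\theta\|x-\xi\|+\frac{\|f'(\xi)^\dagger\|}{1-\theta}\left(\int_0^{\|x-\xi\|}\mu L(\mu)\,d\mu+\theta\|f(\xi)\|\right). \tag{3.2}$$

**Lemma 3.2.** *Let $D\subseteq U$ be an open ball on which $f'$ has constant rank, and let $\xi\in D$ be a projection of $x\in D$ onto $Z$. If (2.2) holds at $\xi$ on $D$ and $\theta(\xi,x)<1$, then*

$$\|N_f(x)-\xi\|\le E(\xi,x).$$

*Proof.* Put $A=f'(\xi)$, $B=f'(x)$, $h=x-\xi$, $y=f(\xi)$ and $w=Bh-f(x)+y$. By (2.1),

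$$N_f(x)-\xi=\Pi_{\ker B}h+B^\dagger(w-y).$$

By (2.2), with $t=\|h\|$,

$$\|w\|=\left\|\int_0^1\big(f'(x)-f'(\xi+\tau h)\big)h\,d\tau\right\|\le t\int_0^1\!\!\int_{\tau t}^{t}L(\mu)\,d\mu\,d\tau=\int_0^t\mu L(\mu)\,d\mu.$$

We have $h\perp\ker A$ by Lemma 3.1 and $y\perp\operatorname{im}A$ by (3.1). Adding the two bounds in (2.4) proves the claim. □

**Theorem 3.1.** *Let $\xi_0\in Z$, $D=\mathbf B(\xi_0,R)\subseteq U$ and $0\le\nu<1$. Assume that $\operatorname{rank}f'(x)\le\operatorname{rank}f'(\xi_0)$ on $D$, that (2.2) holds on $D$ at every $\xi\in Z\cap D$, and that*

$$\theta(\xi,x)<1,\qquad E(\xi,x)\le\nu\|x-\xi\|\qquad(\xi\in Z\cap D,\ x\in D). \tag{3.3}$$

*Put $R_0=\min\{1,\frac{1-\nu}{2\nu}\}R$, with $R_0=R$ if $\nu=0$. Let $x_0\in\mathbf B(\xi_0,R_0)$ have $\xi_0$ as a projection onto $Z$. Then the sequence (1.1) stays in $D$ and converges to a point of $Z\cap D$. Each $x_n$ has a projection $\xi_n\in D$ onto $Z$, and*

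$$d(x_{n+1},Z)\le E(\xi_n,x_n)\le\nu\,d(x_n,Z),\qquad n=0,1,\dots. \tag{3.4}$$

*Proof.* Lemma 2.1 with $A=f'(\xi_0)$ and $B=f'(x)$ shows that $f'$ has constant rank on $D$. Let $c=2\nu/(1-\nu)$, so that $2\nu+c\nu=c$. Once $x_n$ and $\xi_n$ are defined, write $d_n=d(x_n,Z)$ and let $D_n$ be the closed ball with center $\xi_n$ and radius $cd_n$. The choice of $R_0$ gives $x_0\in D$ and $D_0\subset D$.

Suppose that $x_n\in D$ has a projection $\xi_n$ and that $D_n\subset D$. By Lemma 3.2 and (3.3),

$$\|x_{n+1}-\xi_n\|\le E(\xi_n,x_n)\le\nu d_n.$$

In particular $x_{n+1}\in D_n$. Any point of $Z$ that is at least as close to $x_{n+1}$ as $\xi_n$ is lies within $2\nu d_n$ of $\xi_n$, and hence in the compact set $Z\cap D_n$. So $x_{n+1}$ has a projection $\xi_{n+1}$, the inequalities (3.4) hold, and

$$\|\xi_{n+1}-\xi_n\|+cd_{n+1}\le(2\nu+c\nu)d_n=cd_n.$$

Thus $D_{n+1}\subseteq D_n$, and the induction continues.

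The nested closed balls $D_n$ have radii at most $c\nu^nd_0$, so they shrink to a single point. Since $D_n$ contains $x_{n+1}$ and $\xi_n$, both sequences converge to that point. It belongs to the compact set $Z\cap D_0$. □

To state the theorem of Xu and Li we need their constants. Let $f$ be twice differentiable, let $r=\operatorname{rank}f'(\xi_0)$, and put

$$c_r=\begin{cases}(1+\sqrt5)/2,& r<\min\{\dim\mathbb X,\dim\mathbb Y\},\\ \sqrt2,& r=\min\{\dim\mathbb X,\dim\mathbb Y\},\ \dim\mathbb X\ne\dim\mathbb Y,\\ 1,& r=\dim\mathbb X=\dim\mathbb Y.\end{cases}$$

Only the inequality $c_r\ge1$ will be used. For $\xi\in Z$ and $x\ne\xi$, abbreviate

$$t=\|x-\xi\|,\quad \theta=\theta(\xi,x),\quad \beta=\|f'(\xi)^\dagger\|,\quad K=\beta\|f'(\xi)\|,\quad a=a(\xi)=\beta^2\|f(\xi)\|\|f''(\xi)\|,$$

and define

$$P(\xi,x)=c_r\frac{\beta\|f(\xi)\|\theta}{t(1-\theta)}+c_r\frac{a(1+a)}{1-a}+a, \tag{3.5}$$

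$$Q(\xi,x)=\frac{\beta\int_0^t\mu L(\mu)\,d\mu}{t^2(1-\theta)}+\frac\theta t+c_r\frac{(K+\theta)\theta}{t(1-\theta)}. \tag{3.6}$$

At $x=\xi$, both are defined by their limits.

**Theorem 3.2** (Xu and Li [9, Theorem 3.1]). *Let $f$ be twice Fréchet differentiable on $U$, let $\xi_0\in Z$, and let $D=\mathbf B(\xi_0,R)\subseteq U$. With all suprema taken over $\xi\in Z\cap D$ and $x\in D$, assume that*

$$\|f'(\xi_0)^\dagger\|\int_0^RL(\mu)\,d\mu<1,\qquad \sup a(\xi)<1,\qquad \nu:=\sup\{Q(\xi,x)\|x-\xi\|+P(\xi,x)\}<1. \tag{3.7}$$

*Assume also that $Z\cap D$ is a smooth submanifold, that $\operatorname{rank}f'(x)\le\operatorname{rank}f'(\xi_0)$ on $D$, and that (2.2) holds on $D$ at every $\xi\in Z\cap D$. Put $R_0=\min\{1,\frac{1-\nu}{2\nu}\}R$, and let $x_0\in\mathbf B(\xi_0,R_0)$ have $\xi_0$ as its projection onto $Z$. Then the sequence (1.1) stays in $D$ and converges to a point of $Z$. With $p=\sup P(\xi,x)$ and $q=\sup Q(\xi,x)$, it satisfies, for $n\ge1$,*

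$$d(x_n,Z)\le\nu\,d(x_{n-1},Z),\qquad d(x_n,Z)\le q\,d(x_{n-1},Z)^2+p\,d(x_{n-1},Z). \tag{3.8}$$

*Proof.* We check (3.3). Fix $\xi\in Z\cap D$. At a point $x\in D$ with $\theta=1/2$ we would have

$$Qt+P\ge\theta+\frac{\theta^2}{1-\theta}=1,$$

contrary to (3.7). Since $\theta(\xi,\cdot)$ is continuous on the connected set $D$ and vanishes at $\xi$, it follows that $\theta<1/2$ throughout $D$. For $x\ne\xi$, subtracting (3.2) now gives

$$Qt^2+Pt-E=c_r\frac{(K+\theta)\theta t}{1-\theta}+(c_r-1)\frac{\beta\|f(\xi)\|\theta}{1-\theta}+\Big(c_r\frac{a(1+a)}{1-a}+a\Big)t\ge0.$$

Also $E(\xi,\xi)=0$. Hence $E\le\nu t$ and $E\le qt^2+pt$ for all $x\in D$. Theorem 3.1 applies, and (3.4) yields both inequalities in (3.8). □

**Remark 3.1.** The proof uses neither the submanifold hypothesis, nor the first inequality in (3.7), nor the convention $\dim\mathbb X\le\dim\mathbb Y$ of [9]. The second derivative and the bound $a(\xi)<1$ serve only to make (3.5) defined and nonnegative.

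## 4. Applications

We specialize Theorem 3.1 to the Kantorovich and Smale choices of $L$ considered in [9]. In both corollaries, $\xi_0\in Z$, $D=\mathbf B(\xi_0,R)\subseteq U$, and $\operatorname{rank}f'(x)\le\operatorname{rank}f'(\xi_0)$ on $D$. The starting point $x_0$ is as in Theorem 3.1, for the value of $\nu$ given in the corollary.

**Corollary 4.1.** *Let $f'$ be Lipschitz on $D$ with constant $L>0$, and let $\|f'(\xi)^\dagger\|\le\bar\beta$ and $\|f(\xi)\|\le\eta$ on $Z\cap D$. If*

$$\sigma:=2L\bar\beta R<1,\qquad \nu:=\sigma+\frac{\sigma/2+L\bar\beta^2\eta}{1-\sigma}<1,$$

*then the conclusions of Theorem 3.1 hold, and*

$$d(x_{n+1},Z)\le L\bar\beta\Big(1+\frac1{2(1-\sigma)}\Big)d(x_n,Z)^2+\frac{L\bar\beta^2\eta}{1-\sigma}\,d(x_n,Z).$$

*In particular, the distance to $Z$ decreases quadratically if $\eta=0$.*

*Proof.* Take $L(\mu)\equiv L$. For $t=\|x-\xi\|<2R$ we have $\theta\le L\bar\beta t\le\sigma$, so

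$$E\le L\bar\beta t^2+\frac{L\bar\beta t^2/2+L\bar\beta^2\eta t}{1-\sigma}\le\nu t.$$

Now apply Theorem 3.1. □

**Remark 4.1.** As $R\to0$ with $L,\bar\beta,\eta$ fixed, the condition $\nu<1$ becomes $L\bar\beta^2\eta<1$, and the constant $1$ cannot be increased. Indeed, take $f(x)=(x,\eta+x^2/2)$ on $\mathbb R$, with $\eta\ge0$. Then $Z=\{0\}$, $L=\bar\beta=1$, and

$$N_f(x)=\frac{x(x^2/2-\eta)}{1+x^2}.$$

Corollary 4.1 applies on a small ball for every $\eta<1$, whereas $0$ is repelling for $\eta>1$. In this example $a(0)=\eta$, and $P(0,0)\ge(1+2\sqrt2)\eta$ when $\eta<1$. So (3.7) requires $\eta<1/(1+2\sqrt2)$, and Theorem 3.1 is strictly more general than Theorem 3.2.

**Corollary 4.2.** *Let $b,\gamma>0$ and $v:=2\gamma R<1-\sqrt2/2$. Suppose that, at every $\xi\in Z\cap D$, condition (2.2) holds on $D$ with $L(\mu)=2b\gamma(1-\gamma\mu)^{-3}$, and that $b\|f'(\xi)^\dagger\|\le1$ and $\gamma\|f'(\xi)^\dagger\|\|f(\xi)\|\le\alpha$. If*

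$$\nu:=\frac{v(2-v)}{(1-v)^2}+\frac{v+\alpha(2-v)}{1-4v+2v^2}<1,$$

*then the conclusions of Theorem 3.1 hold.*

*Proof.* Let $t=\|x-\xi\|$ and $s=\gamma t\le v$. Integration gives

$$\theta\le\frac{s(2-s)}{(1-s)^2}<1,\qquad \|f'(\xi)^\dagger\|\int_0^t\mu L(\mu)\,d\mu\le\frac{st}{(1-s)^2}.$$

Substituting into (3.2), we obtain

$$E\le\left(\frac{s(2-s)}{(1-s)^2}+\frac{s+\alpha(2-s)}{1-4s+2s^2}\right)t.$$

The expression in parentheses increases with $s$ on $[0,v]$, so (3.3) holds. □
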